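\documentclass[a4paper]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lin}[1]{\mathbf{L}(#1)}
\newcommand{\rt}{\widetilde{\rho}}
\newcommand{\st}{\widetilde{\sigma}}
\newcommand{\rib}{\mathcal{R}}
\newcommand{\ribcb}{\mathcal{R}_{\mathrm{CB}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cbnorm}[3]{\lVert #1\rVert_{\mathrm{CB},#2\rightarrow #3}}
\newcommand{\id}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}

\title{Monotonicity of Quantum Hypercontractivity Ribbons\\ via Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
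In local state transformation, two parties who cannot communicate try to turn
many copies of a shared state into one copy of another. For finite dimensional
systems, Delgosha and Beigi showed that such a transformation can only enlarge
two sets called hypercontractivity ribbons. One is defined by the usual
super-operator norms of all tensor powers, and the other by completely bounded
norms. Their proof rests on complex interpolation and on a multiplicativity
theorem from operator space theory. We give a short, self-contained proof that
needs neither. Both tools are replaced by one explicit factorization of
matrices, which we derive from the Cauchy-Schwarz and H\"older inequalities.
\end{abstract}

\section{Introduction}

Suppose that two parties share as many copies of a state $\rho_{AB}$ as they
wish, and want to produce a state $\sigma_{A'B'}$ without communicating. They
succeed exactly when
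\begin{equation}\label{eq:lst}
\sigma_{A'B'}=\Phi\otimes\Psi(\rho_{AB}^{\otimes n})
\end{equation}
for some $n$ and some completely-positive trace preserving (CPTP) maps $\Phi$
and $\Psi$. Since $n$ is unbounded, additive quantities such as mutual
information are of little help in excluding~\eqref{eq:lst}. One looks instead
for a measure of correlation with two properties: it is monotone under local
operations (\emph{data processing}), and it does not distinguish
$\rho^{\otimes n}$ from $\rho$ (\emph{tensorization}).

\subsection{Hypercontractivity}

Maximal correlation is one such measure~\cite{Beigi12}. Another is the
hypercontractivity ribbon, which for classical distributions goes back to
Ahlswede and G\'acs~\cite{AG} and was applied to this problem by Kamath and
Anantharam~\cite{KA}. One attaches to $\rho$ a suitably normalized
super-operator, and records the pairs $p\leq r$ for which it is a contraction
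from the $p$-norm to the $r$-norm.

Delgosha and Beigi~\cite{DB} carried this idea over to finite dimensional
quantum systems. They defined a ribbon $\rib^{(m)}(\rho)$ from the usual norm of
the $m$-th tensor power, the intersection $\rib(\rho)$ of these sets, and a
ribbon $\ribcb(\rho)$ from the completely bounded norm. Their main result is
that~\eqref{eq:lst} implies
\begin{equation}\label{eq:main}
\ribcb(\rho)\subseteq\ribcb(\sigma),\qquad
\rib^{(mn)}(\rho)\subseteq\rib^{(m)}(\sigma)\ \text{ for all } m\geq1,\qquad
\rib(\rho)\subseteq\rib(\sigma).
\end{equation}
(The middle inclusion is printed in~\cite{DB} with a clash of indices; see
Remark~\ref{rem:index}.)

\subsection{Earlier proofs}

The proof in~\cite{DB} has two substantial ingredients.

The first gives data processing. It is a norm bound for normalized CPTP maps,
obtained from the Riesz-Thorin theorem for analytic families. In substance it is
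the data processing inequality for the sandwiched R\'enyi divergence of order
greater than one. That inequality has been proved by
interpolation~\cite{Beigi13}, by convexity theorems for trace
functions~\cite{FL}, and by the operator Jensen inequality~\cite{Wilde}, among
other methods.

The second gives tensorization of $\ribcb$. It is the multiplicativity of
completely bounded $p\rightarrow r$ norms, quoted from Devetak, Junge, King and
Ruskai~\cite{DJKR}. Their proof uses Pisier's non-commutative vector valued
$L_p$ spaces~\cite{Pisier}. In particular it needs norms with three indices,
non-commutative Fubini and Minkowski theorems, and the freedom to change the
Schatten index of the auxiliary system. The later extensions in~\cite{FKRV} are
built on the same theory. More direct proofs were found by
Jen\v{c}ov\'a~\cite{Jencova} and recently by Baghali Khanian, Leung and
Smith~\cite{KLS}. These concern the completely bounded $1\rightarrow r$ norm,
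whereas the ribbon involves all $p\leq r$.

\subsection{Factorization}

In this paper both ingredients are replaced by one lemma. A joint distribution
is the product of a conditional distribution and a marginal. The matrix version
of this identity, for a positive semi-definite $\omega$ on two registers $F$ and
$E$, is
\begin{equation}\label{eq:idea}
\omega^{\frac1{2p}}=G\,\omega_F^{\frac1{2p}},\qquad
G=\omega^{\frac1{2p}}\,\omega_F^{-\frac1{2p}}.
\end{equation}
The lemma says that $\norm{G(K\otimes I_E)}_{2p}\leq\norm K_{2p}$ for all $K$.
Applied to a Stinespring dilation, it gives data processing. Applied once at the
input of a super-operator and once at its output, it reduces tensorization to
H\"older's inequality. Apart from linear algebra, we assume only H\"older's
inequality for Schatten norms and the Stinespring dilation.

Several of the ideas are old. The trace inequality behind the lemma is
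Uhlmann's monotonicity form~\cite{Uhlmann} of Lieb's concavity
theorem~\cite{Lieb}. We prove the case we need in a few lines, by the midpoint
method of Pedersen~\cite{Pedersen} and Uhlmann. The passage from it to a norm
inequality is a variational step of the kind used in~\cite{FL, Wilde}. The
existence of factorizations like~\eqref{eq:idea} is implicit in Pisier's Fubini
theorem, and following a mixed norm through a tensor product one map at a time
is the scheme of~\cite{DJKR} (see also~\cite{FKRV}). What we believe to be new
is the proof of Lemma~\ref{lem:step}. It removes operator space theory from the
argument, and makes tensorization a consequence of the same estimate that gives
data processing.

Section~\ref{sec:pre} fixes notation and proves the factorization lemma.
Section~\ref{sec:ribbon} proves~\eqref{eq:main} and its version for approximate
transformations. Section~\ref{sec:examples} illustrates the argument on two
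examples, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

All registers are finite dimensional. We write $\lin{A}$ for the operators on
register $A$, $\lin{AB}=\lin A\otimes\lin B$, and $\omega_A=\tr_B\omega$ for
$\omega\in\lin{AB}$. For $\omega\geq0$, negative powers are taken on the support
and $\omega^0=I$. Recall that $\omega\geq 0$ is unchanged when multiplied by the
support projection of one of its marginals.

Identity factors are usually omitted. A product of operators acts on the union
of the registers of its factors, and its norm or trace is computed there. For
instance, if $G\in\lin{FE}$ and $K\in\lin{FD}$, then $\norm{GK}_p$ is computed
on $FDE$ and $\norm K_p$ on $FD$. Similarly, for a super-operator $T$ on
$\lin A$ and $X\in\lin{FA}$, we write $T(X)$ for $\id_F\otimes T(X)$. Note that
\begin{equation}\label{eq:module}
T(UXV)=U\,T(X)\,V\qquad\text{for all } U,V\in\lin F.
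\end{equation}

\subsection{Schatten norms}

Let $\norm X_p=(\tr|X|^p)^{1/p}$ for $1\leq p<\infty$, let $\norm X_\infty$ be
the operator norm, and define $p'$ by $1/p+1/p'=1$. These norms are invariant
under adjoints, transposes and multiplication by unitaries. We use H\"older's
inequality and duality:
\[
\norm{XY}_p\leq\norm X_{p_1}\norm Y_{p_2}\quad\text{if }
\frac1p=\frac1{p_1}+\frac1{p_2},
\qquad\qquad
\norm X_p=\max_{\norm Y_{p'}\leq1}|\tr(XY)|.
\]
By the singular value decomposition, every $X$ can be written as
\begin{equation}\label{eq:split}
X=X_1^\dagger X_2,\qquad\norm{X_1}_{2p}^2=\norm{X_2}_{2p}^2=\norm X_p.
\end{equation}
The usual norm of a super-operator is
$\norm T_{p\rightarrow r}=\sup\{\norm{T(X)}_r:\norm X_p\leq1\}$. Its adjoint
$T^*$ is defined by $\tr(T^*(Y)X)=\tr(YT(X))$.

\subsection{Completely bounded norms}\label{sec:cb}

We use the definition of~\cite[Appendix A]{DB} and~\cite[Section 3.1]{DJKR}.
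For $X\in\lin{FA}$ let
\[
\norm X^F_{(\infty,p)}=\sup\left\{\norm{UXV^\dagger}_p:\ U,V\in\lin F,\
\norm U_{2p},\norm V_{2p}\leq1\right\}.
\]
For $T:\lin A\rightarrow\lin B$, the norm $\cbnorm Tpr$ is the least $c$ such
that
\[
\norm{T(X)}^F_{(\infty,r)}\leq c\,\norm X^F_{(\infty,p)}
\]
for all registers $F$ and all $X\in\lin{FA}$. Like the usual norm, it is
submultiplicative under composition.

Call $T$ a \emph{stable $p$-contraction} if
$\norm{\id_F\otimes T}_{p\rightarrow p}\leq1$ for every $F$. In that case
$\cbnorm Tpp\leq1$ by~\eqref{eq:module}. Moreover, $T^*$ is a stable
$p'$-contraction by duality. The map $\overline T(X)=T(X^{\mathsf T})^{\mathsf T}$
is a stable $p$-contraction too, since $\id_F\otimes\overline T$ is
$\id_F\otimes T$ preceded and followed by the full transpose.

\subsection{A factorization lemma}

We begin with the inequality of Lieb and Uhlmann.

\begin{lemma}\label{lem:trace}
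For positive semi-definite $\omega,\eta\in\lin{FE}$, $K\in\lin F$ and
$0\leq\theta\leq1$,
\[
\tr\left(K^\dagger\omega^\theta K\eta^{1-\theta}\right)\leq
\tr\left(K^\dagger\omega_F^\theta K\eta_F^{1-\theta}\right).
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $\omega$ and $\eta$ are invertible. Consider
the following inner products on $\lin F$:
\[
\langle L,K\rangle_\theta=\tr\left(L^\dagger\omega^\theta K\eta^{1-\theta}\right),
\qquad
[L,K]_\theta=\tr\left(L^\dagger\omega_F^\theta K\eta_F^{1-\theta}\right).
\]
The set of $\theta\in[0,1]$ such that $\langle K,K\rangle_\theta\leq[K,K]_\theta$
for all $K$ is closed. It contains $0$ and $1$, where equality holds. So it
suffices to show that it contains $\theta$ whenever it contains $\theta-h$ and
$\theta+h$.

Let $\lambda$ be the maximum of $\langle K,K\rangle_\theta/[K,K]_\theta$. A
maximizer $K$ is an eigenvector, that is,
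$\langle L,K\rangle_\theta=\lambda[L,K]_\theta$ for all $L$. Choose
$L=\omega_F^hK\eta_F^{-h}$, for which
\[
[L,L]_{\theta-h}=[L,K]_\theta=[K,K]_{\theta+h}=:c>0.
\]
The Cauchy-Schwarz inequality for the matrices
$\omega^{\frac{\theta-h}2}L\eta^{\frac{1-\theta+h}2}$ and
$\omega^{\frac{\theta+h}2}K\eta^{\frac{1-\theta-h}2}$ gives
\[
\lambda c=\langle L,K\rangle_\theta\leq
\langle L,L\rangle_{\theta-h}^{1/2}\,\langle K,K\rangle_{\theta+h}^{1/2}\leq c.
\]
Hence $\lambda\leq1$.
\end{proof}

We say that $G\in\lin{FE}$ is a \emph{$p$-multiplier over $F$} if
$\norm{GK}_{2p}\leq\norm K_{2p}$ for every additional register $D$ and every
$K\in\lin{FD}$.

\begin{lemma}\label{lem:factor}
Let $1\leq p\leq\infty$.
\begin{itemize}
\item[\rm(a)] For every positive semi-definite $\omega\in\lin{FE}$, the operator
$\omega^{\frac1{2p}}\omega_F^{-\frac1{2p}}$ is a $p$-multiplier over $F$.
\item[\rm(b)] Every $U\in\lin{FE}$ with $\norm U_{2p}\leq1$ can be written as
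$U=Gu$, where $G$ is a $p$-multiplier over $F$, and $u\in\lin F$ satisfies
$u\geq0$ and $\norm u_{2p}\leq1$.
\end{itemize}
\end{lemma}

\begin{proof}
For $p=\infty$, part (a) is trivial and in (b) we take $G=U$ and $u=I$. So let
$\theta=1/p>0$.

(a) Let $K\in\lin F$ and $Z=K^\dagger\omega^\theta K$. If $Z\neq0$, put
$\eta=Z^p/\tr Z^p$. By Lemma~\ref{lem:trace} and H\"older's inequality,
\[
\norm Z_p=\tr\left(Z\eta^{1-\theta}\right)
\leq\tr\left(K^\dagger\omega_F^\theta K\eta_F^{1-\theta}\right)
\leq\norm{K^\dagger\omega_F^\theta K}_p.
\]
Thus $\norm{\omega^{\theta/2}K}_{2p}\leq\norm{\omega_F^{\theta/2}K}_{2p}$ for all
$K\in\lin F$. Replacing $F$ by $FD$ and $\omega$ by $\omega\otimes I_D$ extends
this to all $K\in\lin{FD}$. Now substitute $\omega_F^{-\theta/2}K$ for $K$, and
note that $\omega_F^{\theta/2}\omega_F^{-\theta/2}$ is a projection.

(b) Write the polar decomposition as $U=Q\omega^{\theta/2}$, with $Q$ unitary,
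$\omega\geq0$ and $\tr\omega\leq1$. Take $u=\omega_F^{\theta/2}$ and
$G=Q\omega^{\theta/2}\omega_F^{-\theta/2}$.
\end{proof}

\subsection{Choi-Jamio{\l}kowski isomorphism}

An operator $\eta\in\lin{AB}$ determines a super-operator
$\Omega_\eta:\lin A\rightarrow\lin B$ through
\begin{equation}\label{eq:choi}
\tr\left(Y\Omega_\eta(X)\right)=\tr\left(\eta\,(X^{\mathsf T}\otimes Y)\right).
\end{equation}
This correspondence respects tensor products.

\section{The hypercontractivity ribbon}\label{sec:ribbon}

From now on $1\leq p\leq r<\infty$ and $q=r'$. For a state $\rho_{AB}$ put
\[
\rt=\left(\rho_A^{-\frac1{2p}}\otimes\rho_B^{-\frac1{2q}}\right)\rho_{AB}
\left(\rho_A^{-\frac1{2p}}\otimes\rho_B^{-\frac1{2q}}\right).
\]
The operator attached in this way to $\rho^{\otimes n}$ is $\rt^{\otimes n}$.

\begin{definition}[\cite{DB}]
The hypercontractivity ribbons of $\rho_{AB}$ are the following sets of pairs
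$1\leq p\leq r<\infty$:
\begin{gather*}
\rib^{(m)}(\rho)=\left\{(p,r):\norm{\Omega_{\rt}^{\otimes m}}_{p\rightarrow r}\leq1\right\},
\qquad\rib(\rho)=\bigcap_{m\geq1}\rib^{(m)}(\rho),\\
\ribcb(\rho)=\left\{(p,r):\cbnorm{\Omega_{\rt}}pr\leq1\right\}.
\end{gather*}
\end{definition}

\subsection{Hypercontractivity ribbons under tensor powers}

By definition $\rib^{(m)}(\rho^{\otimes n})=\rib^{(mn)}(\rho)$, so only $\ribcb$
requires an argument. Define $s\in[1,\infty]$ by $1/p=1/r+1/s$. For an operator
$X$ on $F$ and possibly other registers, let
\[
N_F(X)=\sup\left\{\norm{UXV^\dagger}_p:\ U,V\in\lin F,\
\norm U_{2s},\norm V_{2s}\leq1\right\}.
\]
This is the mixed norm with index $r$ on $F$ and index $p$ on the rest, but we
need nothing about it beyond the formula. The next lemma moves one register from
the second group to the first.

\begin{lemma}\label{lem:step}
Let $T:\lin A\rightarrow\lin B$ be linear with $\cbnorm Tpr\leq1$. Then for all
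registers $F,D$ and all $X\in\lin{FAD}$,
\[
N_{FB}(T(X))\leq N_F(X).
\]
\end{lemma}

\begin{proof}
Suppose that $N_F(X)\leq1$, and let $U,V\in\lin{FB}$ have $2s$-norm at most $1$.
We must show that $\norm{UT(X)V^\dagger}_p\leq1$.

We first factor at the output. By Lemma~\ref{lem:factor}(b), $U=Gu$ and $V=Hv$,
where $G,H$ are $s$-multipliers over $F$, and $u,v\in\lin F$ are positive
semi-definite with $2s$-norm at most $1$. In particular $\norm{uXv}_p\leq1$.

Next we factor at the input. Write $uXv=X_1^\dagger X_2$ as in~\eqref{eq:split}.
By Lemma~\ref{lem:factor}(b), $X_1=G_1a$ and $X_2=G_2b$, where $G_1,G_2$ are
$p$-multipliers over $FD$, and $a,b\in\lin{FD}$ are positive semi-definite with
$2p$-norm at most $1$. Thus $uXv=aWb$ with $W=G_1^\dagger G_2$. For
$K,L\in\lin{FD}$ we have
\[
\norm{KWL^\dagger}_p\leq\norm{G_1K^\dagger}_{2p}\norm{G_2L^\dagger}_{2p}
\leq\norm K_{2p}\norm L_{2p}.
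\]
So $\norm W^{FD}_{(\infty,p)}\leq1$, and by assumption
$\norm{T(W)}^{FD}_{(\infty,r)}\leq1$.

Finally, by~\eqref{eq:module} and $p/s+p/r=1$,
\[
UT(X)V^\dagger=G\,a\,T(W)\,b\,H^\dagger
=\left(Ga^{p/s}\right)\left(a^{p/r}\,T(W)\,b^{p/r}\right)\left(Hb^{p/s}\right)^\dagger.
\]
The middle factor has $r$-norm at most $1$, because $a^{p/r}$ and $b^{p/r}$ have
$2r$-norm at most $1$. The outer factors have $2s$-norm at most $1$, because
$a^{p/s}$ and $b^{p/s}$ do and $G,H$ are $s$-multipliers. Since
$\frac1{2s}+\frac1r+\frac1{2s}=\frac1p$, H\"older's inequality completes the
proof.
\end{proof}

\begin{theorem}\label{thm:tensor}
If $T:\lin A\rightarrow\lin B$ is linear, $1\leq p\leq r<\infty$ and
$\cbnorm Tpr\leq1$, then $\cbnorm{T^{\otimes n}}pr\leq1$ for all $n$. In
particular $\ribcb(\rho)\subseteq\ribcb(\rho^{\otimes n})$.
\end{theorem}

\begin{proof}
Let $X\in\lin{FA^n}$ with $\norm X^F_{(\infty,p)}\leq1$, and let $u,v\in\lin F$
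have $2r$-norm at most $1$. We must show that
$Z=u\,T^{\otimes n}(X)\,v^\dagger=T^{\otimes n}(uXv^\dagger)$ satisfies
$\norm Z_r\leq1$. This follows from
\[
\norm Z_r\leq N_{FB^n}(Z)\leq N_F(uXv^\dagger)\leq\norm X^F_{(\infty,p)}.
\]
The middle inequality is Lemma~\ref{lem:step} applied $n$ times. The last one
holds because $\norm{Uu}_{2p}\leq\norm U_{2s}\norm u_{2r}$, and likewise for
$v$. For the first, rescale $Z\neq0$ so that $\norm Z_r=1$, and take a singular
value decomposition $Z=Q_1\Sigma Q_2^\dagger$. The operators
$U=\Sigma^{\frac r{2s}}Q_1^\dagger$ and $V=\Sigma^{\frac r{2s}}Q_2^\dagger$ have
$2s$-norm $1$, and $UZV^\dagger=\Sigma^{r/p}$ has $p$-norm $1$.
\end{proof}

\subsection{Hypercontractivity ribbons under CPTP maps}

\begin{lemma}\label{lem:channel}
Let $\Phi:\lin A\rightarrow\lin{A'}$ be CPTP, let $\tau$ be a state on $A$, and
let $1\leq t\leq\infty$. Then
\[
\Phi_t(X)=\tau^{\frac1{2t}}\,
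\Phi^*\!\left(\Phi(\tau)^{-\frac1{2t}}X\,\Phi(\tau)^{-\frac1{2t}}\right)
\tau^{\frac1{2t}}
\]
is a stable $t$-contraction.
\end{lemma}

\begin{proof}
Write $\Phi(\cdot)=\tr_E(J\cdot J^\dagger)$ with an isometry $J$ from $A$ to
$A'E$, and put $\omega=J\tau J^\dagger$. Then $\omega_{A'}=\Phi(\tau)$ and
$J\tau^{\frac1{2t}}=\omega^{\frac1{2t}}J$. Therefore
\[
\Phi_t(X)=J^\dagger GXG^\dagger J,\qquad
G=\omega^{\frac1{2t}}\omega_{A'}^{-\frac1{2t}}.
\]
For $X\in\lin{FA'}$, written as in~\eqref{eq:split} with exponent $t$,
Lemma~\ref{lem:factor}(a) gives
\[
\norm{\Phi_t(X)}_t\leq\norm{GX_1^\dagger}_{2t}\norm{GX_2^\dagger}_{2t}
\leq\norm X_t.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:dp}
If $\sigma_{A'B'}=\Phi\otimes\Psi(\rho_{AB})$ for CPTP maps $\Phi$ and $\Psi$,
then
\[
\norm{\Omega_{\st}}_{p\rightarrow r}\leq\norm{\Omega_{\rt}}_{p\rightarrow r}
\qquad\text{and}\qquad
\cbnorm{\Omega_{\st}}pr\leq\cbnorm{\Omega_{\rt}}pr.
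\]
\end{theorem}

\begin{proof}
Form $\Phi_p$ with $\tau=\rho_A$, and $\Psi_q$ with $\tau=\rho_B$. Since
$\sigma_{A'}=\Phi(\rho_A)$ and $\sigma_{B'}=\Psi(\rho_B)$,
\begin{align*}
\tr\left(\st\,(X\otimes Y)\right)
&=\tr\left(\rho\left[
\Phi^*\!\left(\sigma_{A'}^{-\frac1{2p}}X\sigma_{A'}^{-\frac1{2p}}\right)\otimes
\Psi^*\!\left(\sigma_{B'}^{-\frac1{2q}}Y\sigma_{B'}^{-\frac1{2q}}\right)
\right]\right)\\
&=\tr\left(\rt\,[\Phi_p(X)\otimes\Psi_q(Y)]\right).
\end{align*}
By~\eqref{eq:choi} this means that
\begin{equation}\label{eq:compose}
\Omega_{\st}=(\Psi_q)^*\circ\Omega_{\rt}\circ\overline{\Phi_p}.
\end{equation}
By Lemma~\ref{lem:channel} and Section~\ref{sec:cb}, $\overline{\Phi_p}$ is a
stable $p$-contraction and $(\Psi_q)^*$ is a stable $r$-contraction. So the two
outer maps are contractions for both the usual and the completely bounded norms.
\end{proof}

The main result of~\cite{DB} now follows.

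\begin{corollary}\label{cor:main}
Let $\sigma_{A'B'}=\Phi\otimes\Psi(\rho_{AB}^{\otimes n})$ for CPTP maps
$\Phi_{A^n\rightarrow A'}$ and $\Psi_{B^n\rightarrow B'}$. Then
\[
\ribcb(\rho)\subseteq\ribcb(\sigma)\qquad\text{and}\qquad
\rib^{(mn)}(\rho)\subseteq\rib^{(m)}(\sigma)\quad\text{for all } m\geq1.
\]
In particular $\rib(\rho)\subseteq\rib(\sigma)$.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:tensor} and~\ref{thm:dp} give
$\ribcb(\rho)\subseteq\ribcb(\rho^{\otimes n})\subseteq\ribcb(\sigma)$. For the
second inclusion, apply Theorem~\ref{thm:dp} to
$\sigma^{\otimes m}=\Phi^{\otimes m}\otimes\Psi^{\otimes m}(\rho^{\otimes mn})$.
Intersecting over $m$ gives the last claim.
\end{proof}

\begin{remark}\label{rem:index}
In~\cite{DB} the second inclusion is printed as
$\rib^{(n)}(\rho)\subseteq\rib^{(n)}(\sigma)$, with one letter serving both as
the level of the ribbon and as the number of copies consumed. The argument given
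there yields the form stated above, in which the two levels agree when one copy
is consumed. Read literally, with $\sigma=\rho^{\otimes n}$, the printed form
would say that $\rib^{(n)}(\rho)\subseteq\rib^{(n^2)}(\rho)$ for every state.
That is a tensorization claim for the usual norm, and it is proved neither there
nor here. The statements about $\rib$ and $\ribcb$ are not affected.
\end{remark}

As in~\cite{DB}, the result extends to approximate transformations.

\begin{corollary}
Suppose that $\sigma_{A'B'}$ is a limit of states $\tau_k$, each obtained from
finitely many copies of $\rho_{AB}$ by local CPTP maps. Then
$\ribcb(\rho)\subseteq\ribcb(\sigma)$ and $\rib(\rho)\subseteq\rib(\sigma)$.
\end{corollary}

\begin{proof}
Let $P$ be the support projection of $\sigma_{A'}$. The CPTP map
$X\mapsto PXP+\tr((I-P)X)\,\sigma_{A'}$ on $A'$ and its analogue on $B'$ leave
$\sigma$ unchanged. After applying them to $\tau_k$, we may assume that for
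large $k$ the marginals of $\tau_k$ have the same supports as those of $\sigma$.
Then $\widetilde\tau_k\rightarrow\st$. Membership of a fixed $(p,r)$ in either
ribbon of $\sigma$ is a family of non-strict inequalities, each of which is
continuous in $\st$. So the inclusions of Corollary~\ref{cor:main} for $\tau_k$
pass to the limit.
\end{proof}

\section{Some examples}\label{sec:examples}

\subsection{Classical states}

If $\omega$ is diagonal with entries $\omega(x,y)$, the multiplier of
Lemma~\ref{lem:factor}(a) has entries $\omega(y|x)^{\frac1{2p}}$. For diagonal
$K$ and finite $p$, the lemma reduces to
\[
\sum_{x,y}\omega(y|x)\,|K(x)|^{2p}\leq\sum_x|K(x)|^{2p}.
\]
The role of Lemma~\ref{lem:trace} is to extend this bound to operators that do
not commute.

\subsection{Pure states}

Let $\tau$ be an invertible state on $B$, and let $\rho$ be its purification
$\sum_i|i\rangle\otimes\tau^{1/2}|i\rangle$. For $p=r>1$ the map $\Omega_{\rt}$
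is the identity, so $(p,p)\in\rib^{(1)}(\rho)$. Take
$\sigma=\id\otimes\Psi(\rho)$ with $\Psi$ CPTP. By~\eqref{eq:compose},
Corollary~\ref{cor:main} then says that
\[
\left\|\Psi(\tau)^{-\frac1{2p'}}\Psi(\xi)\Psi(\tau)^{-\frac1{2p'}}\right\|_p
\leq\left\|\tau^{-\frac1{2p'}}\xi\,\tau^{-\frac1{2p'}}\right\|_p
\]
for every state $\xi$. This is data processing for the sandwiched R\'enyi
divergence of order $p$. Any proof of Corollary~\ref{cor:main} must therefore
establish that inequality, which explains why an estimate like
Lemma~\ref{lem:factor}(a) appears.

\section{Conclusion}\label{sec:conclusion}

We derived the monotonicity of both quantum hypercontractivity ribbons, in
finite dimensions, from the factorization~\eqref{eq:idea}. The estimate needed
for data processing turned out to give tensorization as well, at the cost of a
few applications of H\"older's inequality. The argument never restricts a
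supremum to positive inputs, and Theorem~\ref{thm:tensor} does not assume
complete positivity. Our proof does not decide whether $\rib(\rho)$ and
$\ribcb(\rho)$ can differ, a question raised in~\cite{DB}.

\end{document}
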